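\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathsf X}
\newcommand{\K}{\mathsf K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1:}\ }
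\newcommand{\QEDA}{\hfill$\square$}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Pairwise Anchored Stein Variational Gradient Descent Converges in KL Divergence for Measurable Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchored Stein variational gradient descent (SVGD) targets $p\propto e^{-U}$ through a smooth reference potential $U_0$ and the weight $a=e^{U-U_0}$. We show that if its pair interactions are executed one at a time, with the weights serving as probabilities instead of step lengths, then $U$ needs no regularity and the particles converge in a strong sense. The kernel is fixed and no Langevin term is added.

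On the torus, for every bounded Borel potential, the Kullback-Leibler (KL) divergence between the joint law of the $N$ particles and $p^{\otimes N}$ is $O(\sqrt N\log N)$ at every iterate after $O(N^2\log^2N)$ pair updates. For constant $U_0$ it is $O(1)$ after $O(N^2)$ updates. A coordinatewise version samples in time polynomial in the dimension when the potential has bounded oscillation in each coordinate and the Gibbs sampler has an inverse polynomial spectral gap. On $\R^d$, for Borel potentials with bounded weight, we prove an $O(1/N)$ bound on the squared anchored Stein discrepancy and convergence in total variation.
\end{abstract}

\section{Introduction and main results}

Stein variational gradient descent \cite{LiuWang} moves $N$ particles along a kernelized descent direction of the KL divergence. Although the KL divergence defines the method, its finite-particle guarantees are mostly stated in the much weaker kernelized Stein discrepancy (KSD). After the first rate of Shi and Mackey \cite{ShiMackey}, Banerjee, Balasubramanian and Ghosal \cite{BBG} bounded the time-averaged squared KSD by $O(1/N)$. Liu, Ghosh, Lu and Nowicki \cite{LGLN} reached this rate in $N^2$ iterations, and \cite{BBK} proves time-averaged propagation of chaos over all horizons. Stronger metrics are controlled in the mean-field limit for special kernels \cite{CSW,CCCF}, and for time averages of regularized SVGD under a source condition along the trajectory \cite{HBBG}. There are also long-time results when a Langevin term is added \cite{PBS,BK}. All these methods use $\nabla U$.

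For non-smooth targets, Dang, Burns and Liang \cite{DBL} proposed anchored SVGD, which is motivated by anchored Langevin dynamics \cite{GNZZ} and is close to the gradient-free SVGD of Han and Liu \cite{HanLiu}. Given a smooth $U_0$, the weight $a=e^{U-U_0}$ and a kernel $k$, its update is
\begin{equation}\label{eq:det}
x_i\leftarrow x_i+\frac{\varepsilon}{N}\sum_{j=1}^N a(x_i)a(x_j)\zeta(x_i,x_j),
\qquad
\zeta(x,y):=\nabla_1k(y,x)-k(y,x)\nabla U_0(y).
\end{equation}
For Lipschitz $a$ they prove a KL first variation formula and a bound on the time-averaged anchored KSD. That bound \cite[Theorem 1.3]{DBL} has a remainder whose estimate does not tend to zero with $N$ unless $a$ is constant.

The update \eqref{eq:det} makes sense for every Borel function $U$. We ask whether anchoring can sample such targets, and whether it can do so in KL divergence. Both answers are positive for the following discretization. Adding a constant to $U_0$ normalizes a bounded weight so that $a\le1/2$.

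\begin{algorithm}[H]
\caption{Pairwise anchored SVGD}\label{alg}
\begin{algorithmic}[1]
\Require Weight $a=e^{U-U_0}\le 1/2$, kernel $k$, initial particles $\{x_i^0\}_{i=1}^N$, stepsize $\eta$.
\For{$\ell=0,1,2,\dots$}
\State Draw an ordered pair $i\ne j$ and a number $s\in[0,\eta]$, uniformly and independently.
\State With probability $a(x_i^\ell)a(x_j^\ell)$, set $x_i^{\ell+1}\leftarrow x_i^\ell+s\,\zeta(x_i^\ell,x_j^\ell)$.
\State Every particle that was not moved keeps its position.
\EndFor
\end{algorithmic}
\end{algorithm}

The expected displacement in Algorithm~\ref{alg} is \eqref{eq:det} with $\varepsilon=\eta/(2N-2)$ and without the term $j=i$. Its ingredients are known separately. One-sided pair updates go back to Nanbu \cite{Nanbu}. Random batches were introduced into SVGD in \cite{RBM}, and related schemes are analyzed in KSD in \cite{DasNagaraj}. That random batches act as an extra diffusion is studied in \cite{GLM}, and importance weights are turned into holding times in \cite{MI}. We follow the joint law of the particles as in \cite{BBG}. What is new is that the combination removes $U$ from the Jacobian of the update exactly, and that the fluctuation caused by the choice of pairs dissipates what the KSD cannot see.

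Let $G_\ell$ be the density of $x^\ell=(x^\ell_1,\dots,x^\ell_N)$ with respect to $p^{\otimes N}$. We control the R\'enyi divergence
\[
R_\ell:=\log\int G_\ell^2\,dp^{\otimes N}\ \ge\ \KL\bigl(\Law(x^\ell)\,\|\,p^{\otimes N}\bigr).
\]
Our main result is on $\T^d=\R^d/\Z^d$. Its only hypothesis on the Borel function $U$ is $0<a_-\le a\le1/2$. It allows every smooth $U_0$ with a suitable periodized Mat\'ern kernel, and also the periodized Gaussian kernel when $U_0$ is constant.

\begin{theorem}\label{thm:torus}
Suppose Assumption~\ref{ass:torus} holds. There are positive constants $c,C,\eta_*,N_0$, depending only on $d,k,U_0,a_-$, such that the following hold for all $N\ge N_0$ and all $\ell\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $\eta=N^{-1/2}$ and $R_0\le N\log N$, then
\[
R_\ell\le R_0\exp\Bigl(-\frac{c\,\ell}{N^2\log N}\Bigr)+C\sqrt N\log N .
\]
\item If $U_0$ is constant and $\eta=\eta_*$, then $R_\ell\le\max\{R_0-c\,\ell/N,\ C\}$.
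\end{enumerate}
\end{theorem}

Independent uniform initial particles have $R_0=O(N)$. The two bounds then reach their final order after $O(N^2\log^2N)$ and $O(N^2)$ steps. For comparison, one iteration of \eqref{eq:det} evaluates $\zeta$ at $N^2$ pairs, although it evaluates $U$ at only $N$ points.

Write $\mu^N_\ell$ for the empirical measure of $x^\ell$. For an exchangeable initial law and every Borel $f$ with $|f|\le1$,
\begin{equation}\label{eq:conseq}
\KL\bigl(\Law(x_1^\ell)\,\|\,p\bigr)\le \frac{R_\ell}{N},
\qquad
\mathbb P\bigl(|\mu_\ell^N(f)-p(f)|>t\bigr)\le\sqrt2\,e^{R_\ell/2-Nt^2/4}.
\end{equation}
The first inequality is superadditivity of the KL divergence. The second follows from the Cauchy-Schwarz and Hoeffding inequalities. Thus Part ii gives the Monte Carlo rate for every bounded Borel test function at every late iterate. Part i includes ordinary SVGD interactions, for which $a$ is constant. Even for smooth targets, we know of no earlier last-iterate KL convergence bound for a finite-particle SVGD scheme without added Gaussian noise.

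\begin{remark}
The mean-field flow of \eqref{eq:det} has no KL rate that is uniform over these targets. Take $U_0=0$ and $a(x)=\alpha(nx)$ with $n\in\mathbb N$, where $\alpha:\T^d\to[1/4,1/2]$ is smooth and nonconstant. Started from the uniform law, the flow remains $n^{-1}\Z^d$-periodic. Its KL dissipation, which is the squared anchored KSD, is then at most $\pi^2\sum_{m\in n\Z^d}|m|^2\hat\kappa(m)$, where $k(x,y)=\kappa(x-y)$. This tends to zero as $n\to\infty$, whereas the initial divergence is positive and does not depend on $n$.
\end{remark}

A single anchor is costly in high dimension. If $U$ is a sum of $d$ functions of one coordinate, each with a unit jump, then $\sup a/\inf a\ge e^d$ for every continuous $U_0$. We avoid this by anchoring each coordinate separately; coordinatewise kernels appear for smooth targets in \cite{WZL}. Let $U:\T^d\to\R$ be Borel, and write $x^{r\to t}$ for $x$ with its $r$-th coordinate replaced by $t$. Suppose that for all $x,r,t,t'$ and all $f\in L^2(p)$,
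\begin{equation}\label{eq:gibbs}
|U(x^{r\to t})-U(x^{r\to t'})|\le\beta,
\qquad
\Var_p f\le\gamma\sum_{r=1}^d\E_p\bigl[\Var_p(f\mid x_{r'},\,r'\ne r)\bigr].
\end{equation}
The second condition, in which necessarily $\gamma\ge1$, says that the random-scan Gibbs sampler has spectral gap at least $1/(\gamma d)$. Set $a^{(r)}(x):=\frac12\exp\bigl(U(x)-U(x^{r\to0})-\beta\bigr)$. The \emph{coordinatewise algorithm} draws $(i,j,s)$ as above, together with a uniform coordinate $r$. With probability $a^{(r)}(x_i)a^{(r)}(x_j)$ it performs
\[
x_{i,r}\leftarrow x_{i,r}-s\,\kappa'(x_{i,r}-x_{j,r}).
\]

\begin{theorem}\label{thm:dim}
Assume \eqref{eq:gibbs}, and let $\kappa\in C^6(\T)$ be even with positive Fourier coefficients. There are $C,\eta_*>0$, depending only on $\kappa$ and $\beta$, with the following property. If $\eta=\eta_*/d$, $N\ge Cd$ and the initial particles are independent and uniform, then the coordinatewise algorithm satisfies
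\[
R_\ell\le C\gamma d^3\log(2d)\qquad\text{for all }\ell\ge Cd^2N^2 .
\]
\end{theorem}

By \eqref{eq:conseq}, $O(\gamma d^3\log(2d)/\epsilon)$ particles and polynomially many evaluations of $U$ give KL error $\epsilon\in(0,1)$. This covers, for example, Ising models with bounded local fields and an inverse polynomial Glauber gap, with each spin encoded by a half circle. We do not claim that the method is faster than the Gibbs sampler.

The last theorem is on $\R^d$. It needs no lower bound on $a$ and no functional inequality. It applies to every $U_0$ with bounded Hessian and a Gaussian kernel, which is damped at infinity if $\nabla U_0$ is unbounded. Unlike Theorem~\ref{thm:torus}, it concerns a random iterate, and it gives no rate in total variation.

\begin{theorem}\label{thm:rd}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:rd} hold on $\R^d$. Start Algorithm~\ref{alg} from $q^{\otimes N}$, where $\KL(q\|p)<\infty$. Let $N\ge10B^2$ and $\eta=1/N$, and let $\tau$ be an independent uniform element of $\{0,\dots,N^3-1\}$. Then
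\begin{equation}\label{eq:ksdrate}
\E\,\KSD_a^2(\mu_\tau^N\|p)\le\frac{2\bigl(\KL(q\|p)+B^3\bigr)}{N}.
\end{equation}
Moreover, for every fixed $m$, $\Law(x^\tau_1,\dots,x^\tau_m)\to p^{\otimes m}$ in total variation as $N\to\infty$.
\end{theorem}

The second conclusion does not follow from the first. The known criterion for this discrepancy to control even weak convergence \cite[Theorem 2]{FisherOates} requires a continuous $p$ and $\inf a>0$.

\begin{remark}
Unbounded weights and hard constraints, where $U=+\infty$, reduce to the above. Run the algorithm with $\widetilde U=\min\{U,U_0-\log2\}$, and keep each output particle with probability $e^{\widetilde U-U}$. This thinning turns independent samples of $e^{-\widetilde U}$ into independent samples of $p$. It does not increase the R\'enyi divergence or the total variation distance.
\end{remark}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:step} proves estimates for a single step and a Poincar\'e inequality for pair updates. Section~\ref{sec:torus} proves Theorems~\ref{thm:torus} and~\ref{thm:dim}, and Section~\ref{sec:rd} proves Theorem~\ref{thm:rd}. Three general inequalities are collected in Appendix~\ref{app}.

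\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
\begin{itemize}[leftmargin=2em]
\item \emph{(Spaces and measures).} The state space $\X$ is $\T^d$ or $\R^d$. We identify densities with measures and write $\mu(f)=\int f\,d\mu$. The reference density is $p_0\propto e^{-U_0}$, so $ap=p(a)\,p_0$.
\item \emph{(Product measures).} For a product probability measure $P$ on $\X^N$, $\|\cdot\|$ is the norm of $L^2(P)$ and $E_i$ denotes integration in $x_i$. We set
\[
\cV(G):=\sum_{i=1}^N\|G-E_iG\|^2,\qquad \Ent(G):=P(G\log G)-P(G)\log P(G).
\]
\item \emph{(Constants).} The positive constants $c,C$ may change from line to line. They never depend on $N$, $\eta$ or $\ell$.
\end{itemize}

\subsection{Anchored kernelized Stein discrepancy}

Let $k\in C^2(\X\times\X)$ be a symmetric positive definite kernel with reproducing kernel Hilbert space $\cH$. Let $\cA\phi:=\operatorname{div}\phi-\nabla U_0\cdot\phi$. By the reproducing property for derivatives \cite[Section 4.3]{SC}, the field $\xi_y:=\zeta(\cdot,y)$ lies in $\cH^d$, and $\langle\phi,\xi_y\rangle_{\cH^d}=\cA\phi(y)$ for $\phi\in\cH^d$. Set
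\[
u(x,y):=\langle\xi_x,\xi_y\rangle_{\cH^d}=\cA\xi_y(x),
\qquad
\KSD_a(\mu\|p):=\Bigl\|\int a(y)\xi_y\,\mu(dy)\Bigr\|_{\cH^d}.
\]
This is the anchored KSD of \cite{DBL}.

\begin{assumption}\label{ass:basic}
\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item $U:\X\to\R$ is Borel, $\int e^{-U}<\infty$ and $a\le1/2$.
\item $U_0\in C^2$, and $k(x,x)$, $\nabla_1\cdot\nabla_2k(x,x)$, $u(x,x)$ and $\|\nabla^2U_0(x)\|_{\rm op}$ are all bounded by a constant $B\ge1$.
\end{enumerate}
\end{assumption}

By the reproducing property, $|\zeta|$, $\|\nabla_x\zeta\|_{\rm HS}$ and $|u|$ are then at most $B$. We always take $\eta\le1/(10B^2)$. For $s\in[0,\eta]$, the map $T_{y,s}(x):=x+s\zeta(x,y)$ is a diffeomorphism of $\X$. Let $w_{y,s}$ be the density of $(T_{y,s})_\#p_0$ with respect to $p_0$. Then $w_{y,s}\circ T_{y,s}=1/J_{y,s}$, where
\[
J_{y,s}(x):=\det\bigl(I+s\nabla_x\zeta(x,y)\bigr)\,e^{U_0(x)-U_0(T_{y,s}x)} .
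\]
We have $|\log\det(I+A)-\operatorname{tr}A|\le\|A\|_{\rm HS}^2$ when $\|A\|_{\rm HS}\le1/2$. Together with Taylor's theorem for $U_0$, this gives
\begin{equation}\label{eq:J}
|\log J_{y,s}(x)-s\,u(x,y)|\le\tfrac32s^2B^3,\qquad |\log J_{y,s}|\le2\eta B,\qquad |w_{y,s}-1|\le\tfrac12 .
\end{equation}

\subsection{Particle-dependent weights}\label{sec:weights}

For Theorem~\ref{thm:dim} we must let each particle have its own Borel weight $a_i:\X\to(0,1/2]$, with its own target $\pi_i\propto p_0/a_i$. Set $P:=\pi_1\otimes\cdots\otimes\pi_N$. Algorithm~\ref{alg} is the case $a_i=a$, $P=p^{\otimes N}$. To a configuration $x\in\X^N$ we attach
\[
\nu:=\frac1N\sum_{i}a_i(x_i)\delta_{x_i},\qquad
\lambda_i:=\frac1{N-1}\sum_{j\ne i}a_j(x_j)\delta_{x_j},\qquad
\K:=\Bigl\|\int\xi_y\,\nu(dy)\Bigr\|_{\cH^d}.
\]
When $a_i=a$, $\K$ is the anchored KSD of the empirical measure.

Write $\theta=(i,j,s)$, and let $\E_\theta$ be the uniform average over $\theta$. The map $T_\theta:\X^N\to\X^N$ replaces $x_i$ by $T_{x_j,s}(x_i)$. One step applies it with probability $b_\theta(x):=a_i(x_i)a_j(x_j)\le1/4$. Set $w_\theta(x):=w_{x_j,s}(x_i)$ and $J_\theta(x):=J_{x_j,s}(x_i)$. Removing the diagonal terms from $\K^2=\iint u\,d\nu\,d\nu\le B/4$ gives
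\begin{equation}\label{eq:diag}
\bigl|\E_\theta[b_\theta\,u(x_i,x_j)]-\K^2\bigr|\le\frac{B}{2N}.
\end{equation}
Finally, define
\[
\cD(G):=\E_\theta\int b_\theta\,(G\circ T_\theta-G)^2\,dP=\frac1N\sum_{i=1}^N\cD_i(G),
\]
where $\cD_i$ is the same average with the moving particle $i$ fixed.

\section{Estimates for a single step}\label{sec:step}

\subsection{Proof overview}

This subsection is informal and is not used in the proofs. For a measure $\lambda$ on $\X$, put
\[
\Sigma_\lambda(x):=\int\zeta(x,y)\zeta(x,y)^{\top}\lambda(dy).
\]
To second order in $\eta$, a step that selects particle $i$ acts on test functions as
\[
a(x_i)\Bigl[\frac\eta2\,\lambda_i\bigl(\zeta(x_i,\cdot)\bigr)\cdot\nabla_i+\frac{\eta^2}{6}\,\Sigma_{\lambda_i}(x_i):\nabla_i^2\Bigr].
\]
The drift dissipates $\eta\K^2$. Where $\K$ is small, $\nu$ is close to a multiple of $p_0$, so $\Sigma_{\lambda_i}$ is positive definite and the second term is a nondegenerate diffusion. Thus one of the two terms always dissipates. The weight $a(x_i)$ multiplies the whole operator, so it cancels against $p$. If the weight multiplied the step length, the second term would carry $a^2$ and this cancellation would fail. The diffusion does not preserve $p^{\otimes N}$, and the remaining task is to absorb its bias into the two sources of dissipation.

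\subsection{Descent of the R\'enyi and KL divergences}

Let $G^+$ be the density with respect to $P$ obtained from the measure $GP$ after one step. Set $V:=\E_\theta[b_\theta(w_\theta-1)]$, a function on $\X^N$.

\begin{lemma}\label{lem:step}
Assume (A2).
\begin{enumerate}[label=(\roman*)]
\item For every $G\in L^2(P)$,
\[
\|G^+\|^2\le\int(1+V+2V^2)G^2\,dP-\tfrac14\cD(G).
\]
\item For every probability density $G$ with $\Ent(G)<\infty$,
\[
\Ent(G^+)+\frac\eta2\int\K^2G\,dP+\frac18\cD(\sqrt G)\le\Ent(G)+\frac{\eta B}{4N}+\frac{\eta^2B^3}{2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Lebesgue density of $b_\theta P$ depends on $x_i$ only through the factor $p_0(x_i)$. Therefore, however rough the weights are,
\begin{equation}\label{eq:key}
(T_\theta)_\#(b_\theta P)=w_\theta\,b_\theta P .
\end{equation}
It follows that
\begin{equation}\label{eq:plus}
G^+=\E_\theta\bigl[(1-b_\theta)G+b_\theta\,S_\theta G\bigr],\qquad S_\theta G:=w_\theta\cdot(G\circ T_\theta^{-1}).
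\end{equation}

\step{Part i} Using \eqref{eq:key} in the first and last equalities,
\begin{align*}
2\langle G,G^+-G\rangle&=\E_\theta\int b_\theta\bigl(2G\cdot G\circ T_\theta-2G^2\bigr)dP\\
&=\E_\theta\int b_\theta(G^2\circ T_\theta-G^2)\,dP-\cD(G)=\int VG^2dP-\cD(G).
\end{align*}
Also $G^+-G=VG+\E_\theta[b_\theta w_\theta(G\circ T_\theta^{-1}-G)]$. By Jensen's inequality, $b_\theta w_\theta\le3/8$ and \eqref{eq:key}, the last term has squared norm at most $\frac38\cD(G)$. Hence $\|G^+-G\|^2\le2\|VG\|^2+\frac34\cD(G)$. Adding the two estimates proves Part i.

\step{Part ii} Let $\varphi(t)=t\log t$. Between $t$ and $t'$ we have $\varphi''\ge1/\max\{t,t'\}$. So for $0\le b\le1/4$,
\[
\varphi\bigl((1-b)t+bt'\bigr)\le(1-b)\varphi(t)+b\varphi(t')-\tfrac38b\bigl(\sqrt t-\sqrt{t'}\bigr)^2 .
\]
Apply Jensen's inequality in $\theta$ and then this inequality to \eqref{eq:plus}, and change variables by \eqref{eq:key}. We obtain
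\[
\Ent(G^+)\le\Ent(G)-\E_\theta\int b_\theta\,G\log J_\theta\,dP-\tfrac38\mathcal I,
\qquad
\mathcal I:=\E_\theta\int b_\theta\bigl(\sqrt{J_\theta\,G\circ T_\theta}-\sqrt G\bigr)^2dP .
\]
By \eqref{eq:J} and \eqref{eq:diag}, $\E_\theta[b_\theta\log J_\theta]\ge\frac\eta2\K^2-\frac{\eta B}{4N}-\frac18\eta^2B^3$. Next,
\[
\sqrt{G\circ T_\theta}-\sqrt G=J_\theta^{-1/2}\bigl(\sqrt{J_\theta\,G\circ T_\theta}-\sqrt G\bigr)+(J_\theta^{-1/2}-1)\sqrt G .
\]
Since $J_\theta^{-1}\le3/2$ and $|J_\theta^{-1/2}-1|\le2\eta B$, this gives $\cD(\sqrt G)\le3\mathcal I+2\eta^2B^2$. Part ii follows.
\end{proof}

\subsection{A Poincar\'e inequality for pair updates}

Given the other particles, a particle can move only along finitely many segments. The next lemma shows that such moves nevertheless control all oscillations of a function, including those far below the scale $\eta$. It applies on $\T^d$ by periodic extension, with $O=[0,1]^d$.

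\begin{lemma}\label{lem:poinc}
Assume (A2). Let $O\subset\R^d$ be a cube and $O^+$ its $1$-neighborhood. Let $\lambda$ be a measure of mass at most one such that $\Sigma_\lambda\succeq\sigma I$ on $O$, where $\sigma>0$. There are $C,\eta_1>0$, depending only on $d,B,\sigma$, with the following property. If $\eta\le\eta_1$ and $O$ is partitioned into cubes $Q$ of side $h\ge\eta$, then every $f\in L^2_{\rm loc}$ satisfies
\[
\sum_Q\inf_{t\in\R}\int_Q(f-t)^2dx\le C\frac{h^2}{\eta^2}\,\mathcal E_\lambda(f),
\qquad
\mathcal E_\lambda(f):=\int\frac1\eta\int_0^\eta\!\int_{O^+}(f\circ T_{y,s}-f)^2\,dx\,ds\,\lambda(dy).
\]
\end{lemma}

\begin{proof}
The mass of $\lambda$ is at least $\sigma/B^2$, so we may normalize it to one. Let $y_1,\dots,y_d\sim\lambda$ and a uniform $\mathbf s\in[0,\eta]^d$ be independent. Set
\[
\Psi:=T_{y_d,s_d}\circ\cdots\circ T_{y_1,s_1},\qquad \Gamma(x):=\E\bigl(f(\Psi x)-f(x)\bigr)^2 .
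\]

\step{Step 1} Write $f(\Psi x)-f(x)$ as a telescoping sum of $d$ increments. For small $\eta$, each partial composition is a diffeomorphism that maps $O$ into $O^+$ and has Jacobian determinant at least $c$. It is independent of the next pair $(y_r,s_r)$. A change of variables therefore gives
\begin{equation}\label{eq:Gamma}
\int_O\Gamma\,dx\le C\,\mathcal E_\lambda(f).
\end{equation}

\step{Step 2} We claim that for some $c_0=c_0(d,B,\sigma)\in(0,1]$,
\begin{equation}\label{eq:overlap}
(f(x)-f(x'))^2\le C\bigl(\Gamma(x)+\Gamma(x')\bigr)\qquad\text{if }x\in O\text{ and }|x-x'|\le c_0\eta .
\end{equation}
Let $\Xi$ be the matrix with columns $\zeta(x,y_1),\dots,\zeta(x,y_d)$. By the Cauchy-Binet formula,
\[
\E(\det\Xi)^2=d!\det\Sigma_\lambda(x)\ge\sigma^d .
\]
The columns have norm at most $B$. Hence, for a suitable $c_0$, the least singular value of $\Xi$ is at least $6c_0$ with probability at least $c$. Fix $(y_1,\dots,y_d)$ in this event. Since $\zeta$ is Lipschitz in its first argument, for small $\eta$ we have
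\[
\Psi x'=x+\Xi\mathbf s+\epsilon(\mathbf s),\qquad |\epsilon(\mathbf s)|\le c_0\eta+C\eta^2\le2c_0\eta ,
\]
with $\epsilon$ continuous. Let $\mathbf s_*$ be the center of $[0,\eta]^d$, and let $D$ be the ball of radius $c_0\eta$ around $x+\Xi\mathbf s_*$. For $z\in D$, the map $\mathbf s\mapsto\Xi^{-1}(z-x-\epsilon(\mathbf s))$ sends $[0,\eta]^d$ into the closed ball of radius $\eta/2$ around $\mathbf s_*$. By Brouwer's theorem it has a fixed point, at which $\Psi x'=z$.

Thus the image of the $C$-Lipschitz map $\mathbf s\mapsto\Psi x'$ contains $D$. A Lipschitz map increases volumes by a bounded factor, so the conditional law of $\Psi x'$ dominates $c$ times the uniform law on $D$. The same holds for $\Psi x$, with the same ball. Now average
\[
(f(x)-f(x'))^2\le2(f(z)-f(x))^2+2(f(z)-f(x'))^2
\]
over $z\in D$, and then over the above event. This proves \eqref{eq:overlap}. Together with \eqref{eq:Gamma}, it gives
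\begin{equation}\label{eq:nonlocal}
\eta^{-d}\iint_{x,x'\in O,\ |x-x'|\le c_0\eta}(f(x)-f(x'))^2\,dx\,dx'\le C\,\mathcal E_\lambda(f).
\end{equation}

\step{Step 3} Divide each $Q$ into $n^d$ equal cubes $S$, where $n=\lceil2\sqrt d\,h/(c_0\eta)\rceil\le Ch/\eta$. Their side is at least $c\eta$. Points in equal or face-adjacent cubes are within $c_0\eta$ of each other. Let $f_S$ and $f_Q$ denote averages. The grid graph on $\{1,\dots,n\}^d$ has spectral gap at least $n^{-2}$, so
\[
\int_Q(f-f_Q)^2dx\le\sum_S\int_S(f-f_S)^2dx+n^2\sum_{S\sim S'}|S|\,(f_S-f_{S'})^2 .
\]
By Jensen's inequality, each summand is at most $|S|^{-1}\iint(f(x)-f(x'))^2$, integrated over $S\times S$ or $S\times S'$. Sum over $Q$ and apply \eqref{eq:nonlocal}.
\end{proof}

\section{Last-iterate convergence on the torus}\label{sec:torus}

\begin{assumption}\label{ass:torus}
Let $\X=\T^d$ and $k(x,y)=\kappa(x-y)$.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em]
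\item The weights are Borel with values in $[a_-,1/2]$, where $a_->0$.
\item $\kappa\in C^{d+5}(\T^d)$ is even, and $\hat\kappa(n)>0$ for all $n\in\Z^d$.
\item $U_0\in C^\infty(\T^d)$. If $U_0$ is not constant, then $1/\hat\kappa(n)$ grows at most polynomially.
\item There is no point $x$ and unit vector $e$ for which $e\cdot\zeta(x,\cdot)\equiv0$.
\end{enumerate}
\end{assumption}

These conditions imply Assumption~\ref{ass:basic}. Condition (T4) follows from (T2) when $U_0$ is constant. In general,
\begin{equation}\label{eq:zetagrad}
p_0(y)\zeta(x,y)=\nabla_y\bigl(p_0(y)k(y,x)\bigr),
\end{equation}
so (T4) holds if $\max_{|z|=1/2}\kappa(z)<e^{\min U_0-\max U_0}\kappa(0)$. Hence, for every smooth $U_0$, a sufficiently smooth periodized Mat\'ern kernel of small bandwidth satisfies (T2)--(T4).

Partition $\T^d$ into cubes of side $h:=1/\lfloor1/\eta\rfloor\in[\eta,2\eta]$. Let $\Pi_i$ be the corresponding conditional expectation under $\pi_i$, acting on $x_i$. Then $\bPi:=\Pi_1\cdots\Pi_N$ is the conditional expectation under $P$ for the partition of $\X^N$ into product cells.

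\begin{proposition}\label{prop:main}
Suppose Assumption~\ref{ass:torus} holds, with particle-dependent weights. Set $\varepsilon_\eta:=\eta/N$ if $U_0$ is constant, and $\varepsilon_\eta:=\eta/N+\eta^3$ otherwise. There are $c,C,\eta_0>0$, depending only on $d,\kappa,U_0,a_-$, such that for $1/N\le\eta\le\eta_0$ and every $G\in L^2(P)$,
\[
\|G^+\|^2\le(1+C\varepsilon_\eta)\|G\|^2-\frac cN\Bigl(\eta^2\cV(G)+\|G-\bPi G\|^2\Bigr).
\]
\end{proposition}

\begin{proof}
Write $\cK:=\int\K^2G^2dP$ and $\mathcal B:=N^{-1}\bigl(\eta^2\cV(G)+\|G-\bPi G\|^2\bigr)$.

\step{Step 1} We record which averages $\K$ controls. For smooth $f$, put $\tilde f:=f-p_0(f)$. The field $\psi:=p_0^{-1}\nabla\Delta^{-1}(p_0\tilde f)$ solves $\cA\psi=\tilde f$, and $\|\psi\|_{\cH^d}^2=\sum_n|\hat\psi(n)|^2/\hat\kappa(n)$. Therefore
\begin{equation}\label{eq:stein}
|\nu(\tilde f)|\le C_f\,\K,\qquad C_f:=\|\psi\|_{\cH^d}.
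\end{equation}
If $U_0$ is not constant, then (T3) gives $C_f\le C\|f\|_{C^r}$ for some fixed $r$. If $U_0$ is constant and $f$ is a trigonometric polynomial, then so is $\psi$. In both cases $C_f<\infty$ for trigonometric polynomials.

\step{Step 2} We show that the pair updates are nondegenerate where $\K$ is small. By (T4) and compactness, $\Sigma_{p_0}\succeq\sigma_0I$ for some $\sigma_0>0$. The functions $f=(e\cdot\zeta(z,\cdot))^2$, with $z\in\T^d$ and $|e|=1$, form a compact subset of $C(\T^d)$. Approximate them by finitely many trigonometric polynomials. Then \eqref{eq:stein} gives, for all of them,
\[
|\nu(f)-\nu(1)p_0(f)|\le\tfrac14a_-\sigma_0+C\K .
\]
Since $\nu(1)\ge a_-$, there is $\delta>0$ such that $\K\le\delta$ implies $\Sigma_\nu\succeq\frac12a_-\sigma_0I$ on $\T^d$.

Let $\cG$ be the union of the product cells that contain a configuration with $\K\le\delta$. Take $x\in\cG$, and take $x'$ in the same cell with $\K(x')\le\delta$. Recall that $\zeta$ is Lipschitz, $|x_j-x_j'|\le C\eta$ and $1/N\le\eta$. For every $i$ and $z$,
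\[
\Sigma_{\lambda_i}(z)\succeq a_-\Bigl(\frac1N\sum_{j=1}^N\zeta(z,x'_j)\zeta(z,x'_j)^\top-C\eta I\Bigr)\succeq\sigma I,\qquad\sigma:=\tfrac14a_-^2\sigma_0,
\]
provided $\eta_0$ is small. Thus $\cG$ is contained in the set $\cG_i$ of configurations for which $\Sigma_{\lambda_i}\succeq\sigma I$ on $\T^d$. Membership in $\cG_i$ does not depend on $x_i$. Also, $\int_{\cG^c}G^2dP\le\delta^{-2}\cK$.

\step{Step 3} We prove that
\begin{equation}\label{eq:coercive}
\mathcal B\le C_1\bigl(\cD(G)+\eta\cK\bigr).
\end{equation}
On $\cG_i$, apply Lemma~\ref{lem:poinc} in the variable $x_i$ with $\lambda=\lambda_i$, once with cubes of side $1$ and once with cubes of side $h$. The density $\pi_i$ is bounded above and $a_i\pi_i$ is bounded below. Hence
\[
\int_{\cG_i}(G-E_iG)^2dP\le C\eta^{-2}\cD_i(G),\qquad\int_{\cG_i}(G-\Pi_iG)^2dP\le C\,\cD_i(G).
\]
Since $\int_{\cG_i^c}(G-E_iG)^2dP\le\int_{\cG_i^c}G^2dP\le\delta^{-2}\cK$, we get $N^{-1}\eta^2\cV(G)\le C\cD(G)+C\eta^2\cK$.

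The $\Pi_i$ are commuting orthogonal projections, so $I-\bPi\preceq\sum_i(I-\Pi_i)$. They commute with multiplication by $\mathbf 1_\cG$, because $\cG$ is a union of product cells. Therefore
\[
\|G-\bPi G\|^2\le\sum_i\int_{\cG}(G-\Pi_iG)^2dP+\int_{\cG^c}G^2dP\le CN\cD(G)+C\cK .
\]
Since $1/N\le\eta$, this proves \eqref{eq:coercive}.

\step{Step 4} We expand $V$. By (T2), $w_{y,s}(x)$ is of class $C^{d+3}$ in $(s,x,y)$. By \eqref{eq:J}, its derivative in $s$ at $s=0$ is $-u(x,y)$. Taylor's theorem gives
\[
\frac1\eta\int_0^\eta w_{y,s}(x)\,ds=1-\frac\eta2u(x,y)+\eta^2v(x,y),
\]
where $v$ is bounded in $C^{d+1}(\T^{2d})$ uniformly in $\eta$. With \eqref{eq:diag}, this yields
\begin{equation}\label{eq:Vexp}
\Bigl|V+\frac\eta2\K^2\Bigr|\le\eta^2|\mathsf M|+\frac{C\eta}{N},\qquad\mathsf M:=\iint v\,d\nu\,d\nu .
\end{equation}
Since $p_0(w_{y,s})=1$ and $p_0(u(\cdot,y))=0$, we have $p_0(v(\cdot,y))=0$ for every $y$. Set $\bar v(x):=p_0(v(x,\cdot))$, so that $p_0(\bar v)=0$.

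The function $\bar v$ is smoother than the kernel. To see this, let $W_s(x):=\int w_{y,s}(x)p_0(y)\,dy$. Then $p_0W_s$ is the density of $X+s\zeta(X,Y)$ for independent $X,Y\sim p_0$. Substituting $z=X-Y$ gives
\[
p_0W_s=\int_{\T^d}(\Theta_{z,s})_\#\bigl(p_0(\cdot)\,p_0(\cdot-z)\bigr)\,dz,
\qquad
\Theta_{z,s}(x):=x-s\nabla\kappa(z)-s\kappa(z)\nabla U_0(x-z).
\]
We have $\|\nabla\Theta_{z,s}-I\|_{\rm op}\le1/10$, and all derivatives of $\Theta_{z,s}(x)$ in $(s,x)$ are bounded uniformly in $z$. Hence $W$ is $C^\infty$ in $(s,x)$. Moreover $W_0=1$, $\partial_sW_s|_{s=0}=0$ and $\bar v=\eta^{-3}\int_0^\eta(W_s-1)\,ds$. So $\bar v$ is bounded in every $C^r$, uniformly in $\eta$. If $U_0$ is constant, then $\Theta_{z,s}$ is a translation and $W_s=1$. By Step 1,
\begin{equation}\label{eq:vbar}
|\nu(\bar v)|\le C\K,\qquad\text{and}\qquad\bar v=0\ \text{ if $U_0$ is constant.}
\end{equation}

\step{Step 5} We bound $\mathsf M$. Let $e_n(x)=e^{2\pi\mathrm i n\cdot x}$, and let $v_{nn'}$ be the Fourier coefficients of $v$. The $C^{d+1}$ bound and the Cauchy-Schwarz inequality give $\sum|v_{nn'}|\le C$ and $\sum_{|(n,n')|>\Lambda}|v_{nn'}|\le C/\Lambda$ for $\Lambda\ge1$. Centering the Fourier series under $p_0$ in both variables, we obtain
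\[
\mathsf M=\nu(1)\,\nu(\bar v)+\sum_{n,n'}v_{nn'}\,\nu(\tilde e_n)\,\nu(\tilde e_{n'}).
\]
For $|(n,n')|\le\Lambda$ we use \eqref{eq:stein}. For the other terms, note that $|a_i\tilde e_n|\le1$ and $\pi_i(a_i\tilde e_n)=0$. Lemma~\ref{lem:sum}, applied to real and imaginary parts, gives for every $n$
\[
\int|\nu(\tilde e_n)|^2G^2dP\le\frac{12}N\bigl(\|G\|^2+\cV(G)\bigr).
\]
By the Cauchy-Schwarz inequality, with $C$ independent of $\Lambda$,
\begin{equation}\label{eq:M}
\int|\mathsf M|G^2dP\le\int|\nu(\bar v)|G^2dP+C_\Lambda\cK+\frac{C}{\Lambda N}\bigl(\|G\|^2+\cV(G)\bigr).
\end{equation}

\step{Step 6} By \eqref{eq:J}, $|V|\le1/8$. Hence
\[
V+2V^2\le V+\tfrac12|V|\le-\tfrac\eta4\K^2+2\bigl|V+\tfrac\eta2\K^2\bigr| .
\]
By \eqref{eq:vbar}, $2\eta^2|\nu(\bar v)|\le\frac\eta{16}\K^2+C\varepsilon_\eta$. Insert these bounds, \eqref{eq:Vexp} and \eqref{eq:M} into Lemma~\ref{lem:step}(i) to get
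\[
\|G^+\|^2\le(1+C\varepsilon_\eta)\|G\|^2-\frac14\cD(G)-\Bigl(\frac{3}{16}-2C_\Lambda\eta\Bigr)\eta\cK+\frac{C_2}{\Lambda}\mathcal B .
\]
Choose $\Lambda$ so that $C_2/\Lambda\le1/(16C_1)$, and then $\eta_0$ so that $2C_\Lambda\eta_0\le1/16$. By \eqref{eq:coercive}, the last three terms sum to at most $-\mathcal B/(16C_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:torus}}

We may assume $R_0<\infty$. Here $\bPi=\Pi^{\otimes N}$, where $\Pi$ is an orthogonal projection in $L^2(p)$. Its transition density with respect to $p$ is at most $\max_Q1/p(Q)\le C\eta^{-d}$. Also $\|G-\bPi G\|^2=\|G\|^2-\|\bPi G\|^2$. Combine Proposition~\ref{prop:main} with Lemma~\ref{lem:nash} for $t=\eta^2$, and take logarithms. This gives
\begin{equation}\label{eq:rec}
R_{\ell+1}\le R_\ell+C\varepsilon_\eta-\frac cN\min\Bigl\{1,\frac{\eta^2(R_\ell-1)_+}{\log(1/\eta)}\Bigr\}.
\end{equation}
We fix these constants, with $c\le1$.

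\step{Part i} Here $\varepsilon_\eta\le2N^{-3/2}$. Set $\rho:=c/(N^2\log N)$ and $R_*:=1+2Cc^{-1}\sqrt N\log N$. If $R_\ell\le N\log N$, the minimum in \eqref{eq:rec} is at least $(R_\ell-1)/(N\log N)$. Hence
\[
R_{\ell+1}\le(1-\rho)R_\ell+\rho R_* .
\]
For large $N$ we have $R_*\le N\log N$, so the condition $R_\ell\le N\log N$ is preserved. By induction, $R_\ell\le e^{-\rho\ell}R_0+R_*$.

\step{Part ii} Choose $\eta=\eta_*\le\eta_0$ with $C\eta_*\le c/2$, and set $R_*:=1+\eta^{-2}\log(1/\eta)$. If $R_\ell\ge R_*$, then \eqref{eq:rec} gives $R_{\ell+1}\le R_\ell-c/(2N)$. Otherwise $R_{\ell+1}\le R_*+1$. By induction, $R_\ell\le\max\{R_0-c\ell/(2N),R_*+1\}$. \QEDA

\subsection{Proof of Theorem~\ref{thm:dim}}

In this proof, constants depend only on $\kappa$ and $\beta$.

\step{Step 1} Fix $r$, and freeze all coordinates other than the $r$-th in all the particles. Under $P=p^{\otimes N}$, the $N$ free coordinates are independent. The $i$-th has density proportional to $1/a_i$, where
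\[
a_i(t):=a^{(r)}(x_i^{r\to t})\in[\tfrac12e^{-2\beta},\tfrac12].
\]
A step in coordinate $r$ is therefore exactly a step of Section~\ref{sec:weights} on $\T$, with $U_0=0$.

Let $E_i^{(r)}$ denote conditional integration in $x_{i,r}$. Let $\Pi^{(r)}$ be the conditional expectation under $p$, given the coordinates other than $r$ and the grid interval containing coordinate $r$. Set $\bPi^{(r)}:=(\Pi^{(r)})^{\otimes N}$. Apply Proposition~\ref{prop:main} in dimension one, integrate over the frozen coordinates, and use Jensen's inequality in $r$. We get
\[
\|G^+\|^2\le\Bigl(1+\frac{C\eta}N\Bigr)\|G\|^2-\frac{c}{dN}\sum_{r=1}^d\Bigl(\eta^2\sum_{i=1}^N\|G-E_i^{(r)}G\|^2+\|G-\bPi^{(r)}G\|^2\Bigr).
\]

\step{Step 2} By \eqref{eq:gibbs}, $\sum_{r,i}\|G-E_i^{(r)}G\|^2\ge\cV(G)/\gamma$. Put $\Pi:=\Pi^{(d)}\cdots\Pi^{(1)}$, so that $\Pi^{\otimes N}=\bPi^{(d)}\cdots\bPi^{(1)}$. By Lemma~\ref{lem:union},
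\[
\sum_r\|G-\bPi^{(r)}G\|^2\ge\tfrac14\bigl(\|G\|^2-\|\Pi^{\otimes N}G\|^2\bigr).
\]
The Markov operator $\Pi$ preserves $p$. It resamples each coordinate once, from a density at most $e^\beta/\eta$. Since $p\ge e^{-\beta d}$, its transition density with respect to $p$ is at most $(e^{2\beta}/\eta)^d$. Lemma~\ref{lem:nash} with $t=\eta^2/\gamma$ now gives
\[
R_{\ell+1}\le R_\ell+\frac{C\eta}{N}-\frac{c}{dN}\min\Bigl\{1,\frac{\eta^2(R_\ell-1)_+}{\gamma d\log(1/\eta)}\Bigr\}.
\]

\step{Step 3} Take $\eta=\eta_*/d$, where $\eta_*\le\eta_0$ and $C\eta_*\le c/2$. Let $N\ge d/\eta_*$. The induction used for Theorem~\ref{thm:torus}(ii) gives
\[
R_\ell\le\max\Bigl\{R_0-\frac{c\,\ell}{2dN},\ 2+\gamma d\,\eta^{-2}\log(1/\eta)\Bigr\}.
\]
Uniform initial particles have $R_0\le\beta dN$, and the theorem follows. \QEDA

\section{Convergence on \texorpdfstring{$\R^d$}{Rd}}\label{sec:rd}

\begin{assumption}\label{ass:rd}
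\leavevmode
\begin{enumerate}[label=(K\arabic*),leftmargin=2.8em]
\item $k(x,x)>0$ for every $x\in\R^d$.
\item If $f\in L^1(p_0)$ and $\int f\,\cA\phi\,dp_0=0$ for all $\phi\in\cH^d$, then $f$ is a.e.\ constant.
\end{enumerate}
\end{assumption}

\begin{remark}
Let $U_0\in C^2$ have bounded Hessian, and let $k(x,y)=\omega(x)\omega(y)\kappa(x-y)$ with $\kappa$ Gaussian. Take $\omega(x)=(1+|x|^2)^{-1/2}$, or $\omega=1$ if $\nabla U_0$ is bounded. Then $\omega$, $\nabla\omega$ and $\omega\nabla U_0$ are bounded, which gives (A2). Condition (K1) is clear. The hypothesis of (K2) says that the distribution $\omega p_0\nabla f=\nabla(\omega p_0f)-f\nabla(\omega p_0)$ has zero convolution with $\kappa$. Its Fourier transform is a continuous function and $\hat\kappa>0$, so $\nabla f=0$. Thus (K2) holds.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rd}}

\step{Step 1} Put $H:=\KL(q\|p)+B^3$. The density of $x^\tau$ with respect to $P=p^{\otimes N}$ is the symmetric function $\bar G:=N^{-3}\sum_{\ell<N^3}G_\ell$. With $\eta=1/N$, the error terms in Lemma~\ref{lem:step}(ii) sum to at most $B^3/N^2$. Sum that inequality over $\ell$, and use the convexity of $G\mapsto\Ent(G)$ and of $G\mapsto\cD(\sqrt G)$. We obtain
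\begin{equation}\label{eq:three}
\int\K^2\bar G\,dP\le\frac{2H}N,\qquad\Ent(\bar G)\le HN,\qquad\cD_1(\sqrt{\bar G})=\cD(\sqrt{\bar G})\le8H\eta^2 .
\end{equation}
The first bound is \eqref{eq:ksdrate}.

\step{Step 2} Let $F_N$ be the density of $(x_1^\tau,\dots,x_m^\tau)$ with respect to $p^{\otimes m}$. We show that $F_N\to1$ weakly in $L^1(p^{\otimes m})$. By superadditivity and \eqref{eq:three}, $\int F_N\log F_N\,dp^{\otimes m}\le2mH$. By the Dunford-Pettis theorem, $(F_N)$ is relatively weakly sequentially compact. Let $F$ be a limit point.

Take $\phi\in\cH^d$ and a bounded Borel function $\chi(x_2,\dots,x_m)$. By symmetry, in the next integral we may replace $(a\cA\phi)(x_1)$ by the average of $(a\cA\phi)(x_i)$ over $i\notin\{2,\dots,m\}$. Since $\cA\phi$ is bounded and $|\nu(\cA\phi)|\le\|\phi\|_{\cH^d}\K$,
\[
\Bigl|\int(a\cA\phi)(x_1)\,\chi\,\bar G\,dP\Bigr|\le C\Bigl(\int\K\bar G\,dP+\frac1N\Bigr)\longrightarrow0 .
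\]
Recall that $ap=p(a)p_0$. By (K2), the function $x_1\mapsto\int F\chi\,dp^{\otimes(m-1)}$ is constant. As $\chi$ is arbitrary, $F$ does not depend on $x_1$. By symmetry, $F=1$.

\step{Step 3} The matrix $\Sigma_{p_0}(x)$ is positive definite for every $x$. Otherwise, by \eqref{eq:zetagrad}, the continuous integrable function $p_0\,k(\cdot,x)$ would be constant along some direction. It would then vanish identically, contrary to (K1).

Fix a closed cube $O$. Step 2 with $m=2$ shows that $\mu_\tau^N(g)\to p(g)$ in $L^2$ for every bounded Borel $g$. Hence $\Sigma_{\lambda_1}(x)\to p(a)\Sigma_{p_0}(x)$ in probability for each $x$. These functions of $x$ are uniformly Lipschitz, so the convergence is uniform on $O$. Thus there is $\sigma>0$ such that the event $\cG_1:=\{\Sigma_{\lambda_1}\succeq\sigma I\text{ on }O\}$ satisfies $\int_{\cG_1^c}\bar G\,dP\to0$. This event does not depend on $x_1$.

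\step{Step 4} Fix $\delta>0$ and put $\Omega:=O\cap\{a\ge\delta\}$. Partition $O$ into cubes $Q$ of a fixed side $h$. Let $\Pi$ be the conditional expectation under $p$ for the finite partition formed by $\Omega^c$ and the sets $Q\cap\Omega$. For $f\in L^2(p)$, comparison with the function $\mathbf 1_\Omega(\Pi f)^2$, which is constant on each cell, gives
\begin{equation}\label{eq:sq}
\|f^2-\Pi(f^2)\|_{L^1(p)}\le2\int_{\Omega^c}f^2dp+4\|f\|_{L^2(p)}\|\mathbf 1_\Omega(f-\Pi f)\|_{L^2(p)} .
\end{equation}
Take $f=\sqrt{\bar G(\cdot,x_2,\dots,x_N)}$. The density $p$ is bounded on $\Omega$. So on $\cG_1$ and for large $N$, Lemma~\ref{lem:poinc} gives
\[
\|\mathbf 1_\Omega(f-\Pi f)\|^2_{L^2(p)}\le Ch^2\eta^{-2}\,\mathcal E_{\lambda_1}(f).
\]
Since $ap$ is bounded below on $O^+$, \eqref{eq:three} gives $\int\mathcal E_{\lambda_1}(f)\,dp^{\otimes(N-1)}\le C\cD_1(\sqrt{\bar G})\le C\eta^2$. Integrate \eqref{eq:sq} over $\cG_1$ and use the Cauchy-Schwarz inequality. With $\Pi_1$ denoting $\Pi$ acting on $x_1$,
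\[
\|\bar G-\Pi_1\bar G\|_{L^1(P)}\le2\,\mathbb P(x_1^\tau\notin\Omega)+Ch+2\int_{\cG_1^c}\bar G\,dP ,
\]
where $C$ may depend on $O$ and $\delta$ but not on $h$.

By symmetry and telescoping, $\|F_N-\Pi^{\otimes m}F_N\|_{L^1}\le m\|\bar G-\Pi_1\bar G\|_{L^1(P)}$. The operator $\Pi^{\otimes m}$ has finite rank, so Step 2 gives $\Pi^{\otimes m}F_N\to1$ in $L^1$. Step 2 also gives $\mathbb P(x_1^\tau\notin\Omega)\to p(\Omega^c)$. Therefore
\[
\limsup_{N\to\infty}\|F_N-1\|_{L^1(p^{\otimes m})}\le m\bigl(2p(\Omega^c)+Ch\bigr).
\]
Let $h\to0$, and then let $\delta\to0$ and $O\uparrow\R^d$. Since $a>0$ everywhere, $p(\Omega^c)\to0$. \QEDA

\appendix
\section{Supporting lemmas for Section~\ref{sec:torus}}\label{app}

The first lemma is a form of the number operator bound familiar from mean-field quantum systems.

\begin{lemma}\label{lem:sum}
Let $S=\sum_i\chi_i(x_i)$, where each $\chi_i$ is real, $|\chi_i|\le1$ and $\pi_i(\chi_i)=0$. Then $\|SG\|^2\le6N(\|G\|^2+\cV(G))$ for every $G\in L^2(P)$.
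\end{lemma}

\begin{proof}
Put $S_i:=S-\chi_i$. Since $\int\chi_iS_i(E_iG)^2dP=0$ and $S_iE_iG=E_i(S_iG)$,
\[
\int\chi_iS_iG^2dP=\int\chi_i(G-E_iG)\,S_i(G+E_iG)\,dP\le2\|G-E_iG\|\bigl(\|SG\|+\|G\|\bigr).
\]
Since $S^2=\sum_i(\chi_i^2+\chi_iS_i)$, summing over $i$ gives
\[
\|SG\|^2\le N\|G\|^2+2\sqrt{N\cV(G)}\bigl(\|SG\|+\|G\|\bigr)\le\tfrac12\|SG\|^2+(N+1)\|G\|^2+3N\cV(G).\qedhere
\]
\end{proof}

The second lemma is a Nash-type inequality whose constants do not depend on $N$.

\begin{lemma}\label{lem:nash}
Let $\Pi$ be a Markov operator that preserves $p$ and has transition density at most $M$ with respect to $p$. Let $G\in L^2(p^{\otimes N})$ be a probability density, and put $R:=\log\|G\|^2$. Then for every $t>0$,
\[
t\,\cV(G)+\|G\|^2-\|\Pi^{\otimes N}G\|^2\ge\frac12\min\Bigl\{1,\frac{t(R-1)_+}{3+\log M}\Bigr\}\|G\|^2 .
\]
\end{lemma}

\begin{proof}
For $f\in L^2(p)$, put $g:=\Pi(f-p(f))$. By Jensen's inequality, $g^2\le M\Var_pf$ pointwise and $p(g^2)\le\Var_pf$. Hence
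\[
\Ent_p(g^2)\le p(g^2)\log\frac{M\Var_pf}{p(g^2)}\le(1+\log M)\Var_pf .
\]
Rothaus' lemma \cite[Lemma 5.1.4]{BGL} states that $\Ent_p((g+b)^2)\le\Ent_p(g^2)+2p(g^2)$ for every constant $b$. Thus $\Ent_p((\Pi f)^2)\le(3+\log M)\Var_pf$.

Let $F:=\Pi^{\otimes N}G$. The entropy under a product measure is at most the sum of the expected one-variable entropies \cite[Proposition 5.6]{Ledoux}. For $j\ne i$, the operator $\Pi_j$ is a contraction that commutes with $E_i$. Therefore
\[
\Ent(F^2)\le(3+\log M)\sum_i\Bigl\|(I-E_i)\prod_{j\ne i}\Pi_j\,G\Bigr\|^2\le(3+\log M)\cV(G).
\]
Also $F\ge0$ and $P(F)=1$. Jensen's inequality for $\log(1/F)$ under the probability measure $F^2P/\|F\|^2$ gives $\Ent(F^2)\ge\|F\|^2\log\|F\|^2$.

If $\|F\|^2\le\frac12\|G\|^2$, the claim is immediate. Otherwise, since $\|F\|\ge1$, we have $\|F\|^2\log\|F\|^2\ge\frac12\|G\|^2(R-1)_+$. The claim then follows from the two entropy bounds and $\|F\|\le\|G\|$.
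\end{proof}

The last lemma is the union bound for projections of Gao \cite{Gao}; see also \cite{OV}. We include a proof for completeness.

\begin{lemma}\label{lem:union}
For orthogonal projections $P_1,\dots,P_d$ and a vector $f$ in a real Hilbert space,
\[
\|f\|^2-\|P_d\cdots P_1f\|^2\le4\sum_{r=1}^d\|f-P_rf\|^2 .
\]
\end{lemma}

\begin{proof}
Let $f_0=f$, $f_r=P_rf_{r-1}$ and $Q_r=I-P_r$. The left-hand side equals $\Delta:=\sum_r\|Q_rf_{r-1}\|^2$. The claim follows from
\[
\Delta\le\Delta+\|f-f_d\|^2=2\langle f,f-f_d\rangle=2\sum_r\langle Q_rf,Q_rf_{r-1}\rangle\le2\sqrt\Delta\,\Bigl(\sum_r\|Q_rf\|^2\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\end{document}
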